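\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mcS}{\mathcal{S}}
\newcommand{\mcA}{\mathcal{A}}
\newcommand{\mcT}{\mathcal{T}}
\newcommand{\mcF}{\mathcal{F}}
\newcommand{\mcQ}{\mathcal{Q}}
\newcommand{\hT}{\widehat{\mathcal{T}}}
\DeclareMathOperator{\cov}{cov}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}

\title{An Elementary Proof of the Functional Central Limit Theorem\\ for Constant Sample-averaged Q-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Q-learning with a constant step size never stops fluctuating, and confidence intervals for its output rest on a limit theorem for these fluctuations. For sample-averaged Q-learning, Panda, Li, Liu and Xiang state that the iterates have a unique stationary distribution, that the stationary error is at most of the order of the square root of the step size, and that the partial sums obey a functional central limit theorem (FCLT). We give a short, complete proof of all three statements, valid for every step size in $(0,1]$ and every initialization. Earlier proofs of the FCLT invoke an invariance principle for Markov chains or martingales. Ours needs only Doob's inequality and Donsker's theorem for bounded i.i.d.\ vectors, and the latter is a special case of the result being proved. Two exactly solvable examples settle the correct scaling and centering.
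\end{abstract}

\section{Introduction}

Reinforcement learning algorithms are driven by random rewards and transitions, so the values they report should come with a measure of uncertainty. Random scaling produces confidence intervals from a single run, provided that the iterates satisfy a functional central limit theorem (FCLT). \citet[Theorem~1]{panda2026} state such a result for sample-averaged Q-learning, in which each update uses a batch of samples from a generative model. They obtain a stationary distribution from a Wasserstein contraction lemma of \citet{xie2022}, and refer to the same paper for the error bound and the FCLT. The FCLT there rests in turn on an invariance principle for ergodic Markov chains.

Our contribution is a proof that uses no limit theorem for dependent random variables. It starts from one observation: the centered sum of the iterates over a time window, however long, is within a fixed constant of a centered function of the samples drawn in that window. Applied to consecutive blocks of time, this produces an i.i.d.\ random walk. Applied to the whole remaining future, it lets Doob's inequality bound the distance between that walk and the true partial sums. This single estimate yields both the asymptotic covariance and the Brownian limit. We need no Wasserstein space, Poisson equation, ergodic theorem or martingale central limit theorem, and no separate proof of tightness.

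Section~2 discusses earlier proofs and the ideas we borrow. Section~3 describes the algorithm. Section~4 states the theorem and its consequence for inference. Section~5 works out two examples, and Section~6 concludes. The entire proof of the theorem is in Appendix~\ref{app:proof}.

\section{Literature Review}

The relevant work comes from stochastic approximation and from the theory of iterated random functions.

\citet{amortila2020} show by a contraction argument that synchronous Q-learning with a constant step size has a unique stationary distribution. \citet{xie2022} prove an FCLT for this algorithm. They use Wasserstein contraction and Kantorovich--Rubinstein duality to check the hypothesis of the invariance principle of \citet{derriennic2003}. \citet{zhang2024} obtain an FCLT for asynchronous updates. \citet{wainwright2019} bounds the error of Q-learning through an order-theoretic sandwich around a moving average of the noise at $Q^*$. We use his moving average for the error bound; in stationarity, one triangle inequality replaces the sandwich. \citet{zhang2024prelimit} show that the stationary bias can be of the exact order of the square root of the step size.

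\citet{letac1986} and \citet{diaconis1999} construct stationary laws by starting random maps in the remote past, and we use their construction. The shortest route to the FCLT that we know of in the literature is that of \citet{gordin1978}: solve a Poisson equation, write the partial sums as a martingale plus a remainder, and apply the martingale FCLT, whose variance condition is supplied by the ergodic theorem. \citet{bhattacharya1988} take this route for contracting random maps, and \citet{zeng2026} use a Poisson equation for temporal-difference learning. The route is brief on the page, but it leaves the passage from dependent increments to Brownian motion to the martingale FCLT. We keep from it only the idea that the partial sums stay close to a martingale, and use the martingale only to bound an error.

\citet{mathieu2020} are closest in method. They deduce a scalar central limit theorem for almost additive functionals of random walks from the i.i.d.\ case, using blocks of a fixed length that is later sent to infinity. We follow this plan. Their argument controls the error by a dyadic decomposition, and obtains the limiting variance from the Efron--Stein inequality and a subadditivity lemma. In our setting one application of Doob's inequality does both jobs, and does so uniformly in time, as a functional limit requires. Approximation by functions of finitely many inputs is much older; see \citet[Section~21]{billingsley1968}, where it is combined with an FCLT for mixing sequences.

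\section{Problem Setup}

Consider a Markov decision process with finite state space $\mcS$, finite action space $\mcA$, transition kernel $P$, random rewards $R(s,a)$ with means $r(s,a)$, and discount factor $\gamma\in(0,1)$. Q-functions are vectors in $\R^d$, where $d=|\mcS||\mcA|$. We write $\|\cdot\|_\infty$ for the maximum norm and $|\cdot|$ for the Euclidean norm. The optimal Q-function $Q^*$ is the unique solution of $\mcT(Q^*)=Q^*$, where
\[
\mcT(q)(s,a)=r(s,a)+\gamma\,\E_{s'\sim P(\cdot\mid s,a)}\max_{a'}q(s',a').
\]

One call to the generative model returns, for every pair $(s,a)$, a reward distributed as $R(s,a)$ and a next state with law $P(\cdot\mid s,a)$. Different calls are i.i.d., while the entries within a call may be dependent. At step $t$ the algorithm makes a batch of $B\ge1$ calls, with outputs $(R_{t,i}(s,a),S'_{t,i}(s,a))$, and forms
\[
\hT_t(q)(s,a)=\frac1B\sum_{i=1}^B\Big\{R_{t,i}(s,a)+\gamma\max_{a'}q\big(S'_{t,i}(s,a),a'\big)\Big\}.
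\]
Thus $\E\,\hT_t(q)=\mcT(q)$ for each fixed $q$. Sample-averaged Q-learning with step size $\eta$ is the Markov chain
\begin{equation}\label{eq:update}
Q_t=F_t(Q_{t-1}),\qquad F_t(q)=(1-\eta)q+\eta\,\hT_t(q),
\end{equation}
where $Q_0$ is any random vector independent of the batches. We put $\bar Q_T=T^{-1}\sum_{t=1}^TQ_t$.

\section{Asymptotic Results}

We first state the main theorem and then apply it to random scaling. Our only assumption is the one made by \citet{panda2026}.

\begin{assumption}[Bounded reward]\label{ass:A1}
For every $(s,a)$, the reward $R(s,a)$ takes values in $[0,1]$.
\end{assumption}

Below, $M$ is a standard $d$-dimensional Brownian motion and $\Rightarrow$ denotes weak convergence. For processes, it refers to the Skorokhod space $D([0,1],\R^d)$.

\subsection{Functional Central Limit Theorem}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:A1}, the following hold for every $\eta\in(0,1]$ and $B\ge1$.
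\begin{enumerate}
\item The chain \eqref{eq:update} has exactly one stationary distribution $\mcQ_\eta$ on $\R^d$, and $Q_t\Rightarrow\mcQ_\eta$ for every $Q_0$.
\item If $Q\sim\mcQ_\eta$, then
\[
\E\|Q-Q^*\|_\infty\le\frac{1}{2(1-\gamma)^2}\sqrt{\frac{d\,\eta}{B}} .
\]
\item Let $\mu$ be the mean of $\mcQ_\eta$. The limit $\Sigma=\lim_{T\to\infty}T\cov_{\mcQ_\eta}(\bar Q_T)$, computed with $Q_0\sim\mcQ_\eta$, exists. For every $Q_0$,
\[
\frac1{\sqrt T}\sum_{t=1}^{\lfloor uT\rfloor}(Q_t-\mu)\Rightarrow\Sigma^{1/2}M(u),\qquad 0\le u\le1 .
\]
\end{enumerate}
\end{theorem}

\citet{panda2026} normalize by $m_T=(\sum_{t=1}^TB^{-1})^{1/2}=\sqrt{T/B}$. On that scale, statement~3 reads
\begin{equation}\label{eq:scaled}
Y_T(u):=\frac1{m_T}\sum_{t=1}^{\lfloor uT\rfloor}(Q_t-\mu)\Rightarrow\Omega^{1/2}M(u),
\qquad \Omega=B\Sigma=\lim_{T\to\infty}BT\cov_{\mcQ_\eta}(\bar Q_T).
\end{equation}
The covariance in their statement must therefore be read per sample, as $\Omega$, and not per iteration. Section~\ref{sec:ex1} confirms that the factor $B$ cannot be dropped. Evaluating \eqref{eq:scaled} at $u=1$ gives the following.

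\begin{corollary}\label{cor:clt}
In the setting of Theorem~\ref{thm:main}, $\sqrt{BT}\,(\bar Q_T-\mu)\Rightarrow N(0,\Omega)$.
\end{corollary}

\subsection{Online Inference via Random Scaling}

The unknown covariance is removed by the self-normalization of \citet{kiefer2000} and \citet{lee2022}. For a coordinate $j$, let
\[
\widehat D_{T,j}=\frac1T\sum_{k=1}^T\Big\{\frac1{m_T}\sum_{t=1}^k(Q_{t,j}-\bar Q_{T,j})\Big\}^2 .
\]

\begin{theorem}\label{thm:rs}
In the setting of Theorem~\ref{thm:main}, if $\Sigma_{jj}>0$, then
\[
\frac{T(\bar Q_{T,j}-\mu_j)}{m_T\,\widehat D_{T,j}^{1/2}}\Rightarrow
\kappa:=M_1(1)\Big(\int_0^1\{M_1(u)-uM_1(1)\}^2\,du\Big)^{-1/2}.
\]
\end{theorem}

Indeed, the statistic equals $Y_{T,j}(1)/\widehat D_{T,j}^{1/2}$, and
\[
\widehat D_{T,j}=\int_0^1\Big\{Y_{T,j}(u)-\frac{\lfloor uT\rfloor}{T}\,Y_{T,j}(1)\Big\}^2du .
\]
Replacing $\lfloor uT\rfloor/T$ by $u$ changes $\widehat D_{T,j}^{1/2}$ by at most $|Y_{T,j}(1)|/T$. The claim now follows from \eqref{eq:scaled} by continuous mapping, since the limiting denominator is almost surely positive and the factor $\Omega_{jj}^{1/2}$ cancels.

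Consequently, if $\mathbb P(\kappa>\kappa_{\alpha/2})=\alpha/2$, the interval $\bar Q_{T,j}\pm\kappa_{\alpha/2}(m_T/T)\widehat D_{T,j}^{1/2}$ covers $\mu_j$ with probability tending to $1-\alpha$.

\section{Examples}

Two small models can be analyzed exactly. Neither is used in the proof of Theorem~\ref{thm:main}. In both, $\bar R_t=B^{-1}\sum_{i=1}^BR_{t,i}$ is the vector of average rewards in batch $t$.

\subsection{Absorbing States Problem}\label{sec:ex1}

Suppose that there is one action and every state is absorbing. With $\rho=1-\eta(1-\gamma)$, the update is $Q_t=\rho Q_{t-1}+\eta\bar R_t$, so $\mu=r/(1-\gamma)$. Summing over $t$ gives
\[
\sum_{t=1}^k(Q_t-\mu)=\frac1{1-\gamma}\sum_{t=1}^k(\bar R_t-r)+\frac{\rho}{1-\rho}(Q_0-Q_k).
\]
The last term is bounded in $k$. Hence $\Omega=\cov(R_{1,1})/(1-\gamma)^2$, whereas $\Sigma=\Omega/B$.

The reward vector may have any law on $[0,1]^d$. Taking $B=1$ and rescaling, we see that Theorem~\ref{thm:main} contains Donsker's theorem for bounded i.i.d.\ vectors. So the one limit theorem that we quote is one that every proof of Theorem~\ref{thm:main} must either quote or reprove.

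\subsection{Tied Actions Problem}

Suppose that there is one state and there are two actions, with independent Bernoulli$(1/2)$ rewards. Then $Q_1^*=Q_2^*=1/(2(1-\gamma))$. The difference $\delta_t=Q_{t,1}-Q_{t,2}$ satisfies
\[
\delta_t=(1-\eta)\delta_{t-1}+\eta(\bar R_{t,1}-\bar R_{t,2}),
\]
so $\E|\delta_t|>0$ in stationarity. By symmetry $\mu_1=\mu_2$. Taking stationary expectations in \eqref{eq:update} and using $\max(x,y)=(x+y+|x-y|)/2$, we find $\mu_1=\frac12+\gamma\mu_1+\frac\gamma2\E|\delta_t|$, that is,
\[
\mu_1-Q_1^*=\frac{\gamma\,\E|\delta_t|}{2(1-\gamma)}>0 .
\]
This is an instance of the bias studied by \citet{zhang2024prelimit}. It shows that $\mu$ cannot in general be replaced by $Q^*$ in Corollary~\ref{cor:clt} or in the confidence interval. Corollary~1 and Theorem~2 of \citet{panda2026} are printed with center $Q^*$ and need this correction. Their main theorem is centered at $\mu$ and is unaffected.

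\section{Conclusion}

We proved the three statements of the main theorem of \citet{panda2026} with an explicit error bound, for all step sizes in $(0,1]$ and all initializations. The proofs of the first two are short forms of known arguments. The main simplification is in the third, where one maximal inequality reduces the FCLT to its i.i.d.\ special case. The argument uses the fact that every update is a contraction of a bounded set. Asynchronous updates and unbounded rewards would call for a moment version of the key estimate \eqref{eq:key}, which we have not pursued.

\appendix
\section*{Appendix}
\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

Besides the basic properties of weak convergence (the portmanteau theorem and Slutsky's lemma), we quote two classical results.

\begin{itemize}
\item \emph{Donsker's theorem} \citep[Section~4.3]{whitt2002}. If $(W_k)$ is a random walk in $\R^d$ with $W_0=0$ and bounded, centered, i.i.d.\ steps, then $n^{-1/2}W_{\lfloor un\rfloor}\Rightarrow\cov(W_1)^{1/2}M(u)$.
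\item \emph{Doob's inequality} \citep[Section~4.4]{durrett2019}. If $(L_k)_{0\le k\le n}$ is a square-integrable martingale in $\R^d$, so that $|L_k|$ is a submartingale, then $\E\max_{k}|L_k|^2\le4\,\E|L_n|^2$.
\end{itemize}

Put $H=1/(1-\gamma)$, $K=[0,H]^d$ and $\rho=1-\eta(1-\gamma)<1$. Since $1+\gamma H=H$, the maps $\hT_t$, $\mcT$ and $F_t$ send $K$ into itself. Since maxima and averages are $1$-Lipschitz for $\|\cdot\|_\infty$, every batch satisfies
\begin{equation}\label{eq:contract}
\|\hT_t(q)-\hT_t(q')\|_\infty\le\gamma\|q-q'\|_\infty,\qquad
\|F_t(q)-F_t(q')\|_\infty\le\rho\|q-q'\|_\infty
\end{equation}
for all $q,q'\in\R^d$. The first bound also holds for $\mcT$, so $Q^*=\lim_k\mcT^k(0)\in K$.

Extend the i.i.d.\ batches to all $t\in\mathbb Z$, and let $\mcF_t$ be generated by the batches up to time $t$. For $\ell\le t$, write $\Phi_{\ell,t}=F_t\circ\dots\circ F_{\ell+1}$, with $\Phi_{t,t}$ the identity.

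\subsection*{Statement 1: the stationary distribution}

If $\ell'<\ell\le t$, then $\Phi_{\ell',t}(0)=\Phi_{\ell,t}(q)$ with $q=\Phi_{\ell',\ell}(0)\in K$. By \eqref{eq:contract}, this point is within $H\rho^{t-\ell}$ of $\Phi_{\ell,t}(0)$. Hence
\[
X_t=\lim_{\ell\to-\infty}\Phi_{\ell,t}(0)\in K
\]
exists. It is the same measurable function of the batches $t,t-1,\dots$ for every $t$, and $X_t=F_t(X_{t-1})$. So $(X_t)$ is a stationary version of the chain, and the law $\mcQ_\eta$ of $X_0$ is a stationary distribution. For any $Q_0$,
\begin{equation}\label{eq:forget}
\|Q_t-X_t\|_\infty\le\rho^t\|Q_0-X_0\|_\infty\longrightarrow0 .
\end{equation}
Thus $Q_t\Rightarrow\mcQ_\eta$. Drawing $Q_0$ from any stationary distribution shows that this distribution is $\mcQ_\eta$.

\subsection*{Statement 2: the stationary error}

The weights $w_k=\eta(1-\eta)^k$, $k\ge0$, satisfy $\sum_kw_k=1$ and $\sum_kw_k^2\le\eta$. Unrolling \eqref{eq:update} for the bounded sequence $(X_t)$ gives $X_0=\sum_kw_k\hT_{-k}(X_{-k-1})$. With $\xi_t=\hT_t(Q^*)-Q^*$, this becomes
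\[
X_0-Q^*=\sum_{k\ge0}w_k\big\{\hT_{-k}(X_{-k-1})-\hT_{-k}(Q^*)\big\}+\sum_{k\ge0}w_k\xi_{-k}.
\]
The $\xi_t$ are independent and centered. Each coordinate of $\hT_t(Q^*)$ averages $B$ independent variables in $[0,H]$, so $\E|\xi_t|^2\le dH^2/(4B)$. By \eqref{eq:contract} and stationarity, the finite number $e=\E\|X_0-Q^*\|_\infty$ satisfies
\[
e\le\gamma e+\Big(\E\Big|\sum_{k\ge0}w_k\xi_{-k}\Big|^2\Big)^{1/2}\le\gamma e+\frac H2\sqrt{\frac{d\,\eta}{B}} .
\]
Solving for $e$ proves statement~2.

\subsection*{Statement 3: the functional limit}

By \eqref{eq:forget}, $\sum_{t\ge1}|Q_t-X_t|$ is finite, so it vanishes after division by $\sqrt T$. It therefore suffices to treat the stationary sums $Z_t=\sum_{i=1}^t(X_i-\mu)$. Put $C=\sqrt d\,H/(1-\rho)$.

\paragraph{The key estimate.}
For $0\le\ell\le t$ we have $Z_t-Z_\ell=\sum_{i=\ell+1}^t\{\Phi_{\ell,i}(X_\ell)-\mu\}$. Average out the starting point $X_\ell$, and define
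\[
U_{\ell,t}=\int_K\ \sum_{i=\ell+1}^t\{\Phi_{\ell,i}(q)-\mu\}\ \mcQ_\eta(dq).
\]
This is a bounded function of the batches $\ell+1,\dots,t$ alone. Since $X_\ell\sim\mcQ_\eta$ is independent of those batches, $\E U_{\ell,t}=\E(Z_t-Z_\ell)=0$. By \eqref{eq:contract}, moving the starting point within $K$ changes the $i$th summand by at most $\sqrt d\,H\rho^{i-\ell}$. Hence
\begin{equation}\label{eq:key}
|Z_t-Z_\ell-U_{\ell,t}|\le C,\qquad\text{and so}\qquad\big|\E[Z_t\mid\mcF_\ell]-Z_\ell\big|\le C,
\end{equation}
where the second bound follows from the first by conditioning on $\mcF_\ell$.

\paragraph{Comparison with a random walk.}
Fix a block length $h\ge1$ and let $n=\lfloor T/h\rfloor$. The walk
\[
W_k=U_{0,h}+U_{h,2h}+\dots+U_{(k-1)h,kh}
\]
has bounded, centered, i.i.d.\ steps, and
\[
L_k=\E[Z_T\mid\mcF_{kh}]-W_k,\qquad 0\le k\le n,
\]
is a martingale for $(\mcF_{kh})$, being the difference of two martingales. By \eqref{eq:key}, the sequence $Z_{kh}-W_k$ has steps of norm at most $C$, and $L_k$ is within $C$ of it. Thus $|L_0|\le C$ and $|L_k-L_{k-1}|\le3C$. Doob's inequality and the orthogonality of martingale increments give
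\[
\E\max_{k\le n}|L_k|^2\le4C^2(1+9n).
\]
For $u\in[0,1]$ and $k=\lfloor un\rfloor$ we have $0\le\lfloor uT\rfloor-kh\le2h$. Each step of $Z$ has norm at most $C$, so $|Z_{\lfloor uT\rfloor}-W_k|\le2hC+C+|L_k|$. Therefore
\begin{equation}\label{eq:approx}
\limsup_{T\to\infty}\ \frac1{\sqrt T}\Big(\E\sup_{0\le u\le1}\big|Z_{\lfloor uT\rfloor}-W_{\lfloor un\rfloor}\big|^2\Big)^{1/2}\le\frac{6C}{\sqrt h}.
\end{equation}

\paragraph{Passing to the limit.}
Let $\Sigma_h=\cov(W_1)/h$, so that $\cov(W_n)/T\to\Sigma_h$. For a unit vector $v$, let $\sigma_T(v)$ be the $L^2$ norm of $v^\top Z_T/\sqrt T$. By \eqref{eq:approx} at $u=1$ and the triangle inequality in $L^2$,
\[
\limsup_{T\to\infty}\big|\sigma_T(v)-(v^\top\Sigma_hv)^{1/2}\big|\le6C/\sqrt h .
\]
Since $h$ is arbitrary, $\sigma_T(v)$ is a Cauchy sequence, and $(v^\top\Sigma_hv)^{1/2}$ tends to its limit as $h\to\infty$. By polarization, $T\cov_{\mcQ_\eta}(\bar Q_T)=\cov(Z_T)/T$ converges to a matrix $\Sigma$, and $\Sigma_h\to\Sigma$.

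Finally, for fixed $h$, Donsker's theorem gives $T^{-1/2}W_{\lfloor un\rfloor}\Rightarrow\Sigma_h^{1/2}M(u)$. Let $f$ be bounded and $1$-Lipschitz for the Skorokhod metric, which is dominated by the uniform metric. By \eqref{eq:approx},
\[
\limsup_{T\to\infty}\Big|\E f\big(T^{-1/2}Z_{\lfloor\,\cdot\,T\rfloor}\big)-\E f\big(\Sigma^{1/2}M\big)\Big|
\le\frac{6C}{\sqrt h}+\Big|\E f\big(\Sigma_h^{1/2}M\big)-\E f\big(\Sigma^{1/2}M\big)\Big| .
\]
As $h\to\infty$ we have $\Sigma_h^{1/2}\to\Sigma^{1/2}$, so the right side tends to zero by bounded convergence. Bounded Lipschitz functions determine weak convergence, and statement~3 follows. \qed

\end{document}
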